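\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{rem}[defn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\AVaR}{\mathrm{AV@R}}
\newcommand{\lrn}{\ell^{\mathrm{rn}}}
\newcommand{\laff}{\ell^{\mathrm{aff}}}
\newcommand{\lmpc}{\ell^{\mathrm{mpc}}_N}
\newcommand{\lE}{\ell^{\mathbb{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
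\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\minimize}{minimize}

\title{\LARGE\bf The value of risk aversion in\\ linear-quadratic stochastic predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much can be gained by optimizing the risk of each stage cost instead of its expectation. We consider unconstrained, stabilizable and detectable linear-quadratic problems with $n$ states, and any law-invariant, lower semicontinuous coherent risk measure that assigns a finite value $a$ to a squared standard normal variable. For Gaussian noise, the averaged risk of the risk-neutral regulator exceeds the optimum over all nonlinear, time-varying controllers by at most a factor of order $\min\{n,a\}$. This order is sharp for every such risk measure, even if the regulator is replaced by the best affine controller. For the averaged value-at-risk at level $\alpha$ it is $\min\{n,\ln(e/\alpha)\}$. We also show that MPC which re-solves the risk-averse problem from each measured state can lose a factor of this order for all horizons $N\ge n$. For the averaged value-at-risk at sufficiently small levels, this scheme can even be worse than risk-neutral control by a factor of order $n^{2/3}$.
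\end{abstract}

\section{Introduction}\label{sec:1}

Stochastic model predictive control (MPC) has to turn the random cost of each stage into a number. When rare large costs matter, the expectation is replaced by a risk measure such as the averaged value-at-risk \cite{Shapiro}. This change is expensive. Even for linear dynamics and quadratic costs, the Riccati equation gives way to an optimization over nonlinear policies, and the tower property is lost. One would therefore like to know how much is gained in return, and which controllers collect the gain.

Sums of stage-wise risks were studied by Schießl, Ou, Baumann, Faulwasser and Grüne \cite{Source}. They point out that performance bounds for MPC on random variables do not transfer to the scheme which restarts from the measured state. For parameterized risk measures they propose to freeze the parameter. Under turnpike, continuity and optimal operation assumptions, a well-chosen parameter then yields an averaged cost close to the optimal one. Their analysis does not say how far this optimum lies below the risk incurred by risk-neutral MPC, nor how much is lost by restarting from the measured state.

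Other work on risk-aware linear-quadratic control treats different criteria. Constraints on the predictive variance \cite{Tsiamis}, or on the worst-case risk over distributions with given moments \cite{VanParys}, lead to affine controllers. An upper bound for the risk of the accumulated cost is derived in \cite{Chapman}, and value function approximations with suboptimality estimates are given in \cite{Sopasakis}. MPC with expected costs and risk constraints is analyzed in \cite{Constraints}. In worst-case control it is known that nonlinear feedback can outperform linear feedback \cite{Stoorvogel}. For stage-wise risk, we are not aware of a sharp comparison that is uniform in the system matrices.

In this work we give such a comparison for unconstrained problems with $n$ states and Gaussian noise. The law-invariant coherent risk measure $\rho$ enters only through the number $a=\rho(G^2)<\infty$, where $G$ is standard normal.
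\begin{enumerate}[(i)]
\item The risk-neutral regulator is optimal up to the factor $\min\{a,16n^2,2011n\}$ (Theorem~\ref{thm:main}). In fixed dimension the possible gain thus stays bounded, however strong the risk aversion is.
\item For every $\rho$ and $n$ there is a system on which all affine controllers lose a factor of order $\min\{n,a\}$ (Theorem~\ref{thm:affine} and Corollary~\ref{cor:sharp}).
\item Risk-averse MPC restarted from the measured state can lose a factor of the same order, for all horizons $N\ge n$ (Proposition~\ref{prop:delay}). For the averaged value-at-risk at small levels, it can have a larger closed-loop risk than the risk-neutral regulator, by a factor of order $n^{2/3}$ (Theorem~\ref{thm:worse}).
\end{enumerate}
For non-Gaussian noise with finite risk we obtain a factor $O(n^4)$ in (i), which we do not claim to be sharp. No turnpike or dissipativity property is assumed.

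Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} proves the performance guarantees, and Section~\ref{sec:4} constructs the worst-case systems. Conclusions are drawn in Section~\ref{sec:5}.

\section{Setting and preliminaries}\label{sec:2}

\subsection{Problem formulation}

We consider the system
\begin{equation}\label{eq:sys}
X(k+1)=AX(k)+BU(k)+W(k)
\end{equation}
with $X(0)=x_0\in\R^n$. The noise $(W(k))_{k\in\mathbb Z}$ is i.i.d.\ and centered, with covariance $\Sigma_W\succeq0$. We realize it on the product space, with shift $\tau$ satisfying $W(k)\circ\tau=W(k+1)$. We put $\F_k=\sigma(W(j):j<k)$ and $\E_k=\E[\,\cdot\mid\F_k]$.

A control sequence $\mathbf U$ is \emph{admissible} if each $U(k)$ is a measurable function of $W(0),\dots,W(k-1)$, or equivalently of $X(0),\dots,X(k)$. It is \emph{affine} if these functions of the noise are affine. They may vary with $k$.

Let $g(x,u)=x^\top Qx+u^\top Ru=|z|^2$, where $z=(Q^{1/2}x,R^{1/2}u)$. The optimal control problem is
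\begin{equation}\label{eq:ocp}
\minimize_{\mathbf U}\ J_N(x_0,\mathbf U):=\sum_{k=0}^{N-1}\rho\big(g(X(k),U(k))\big).
\end{equation}
The following assumption holds throughout.

\begin{ass}\label{ass:standing}
We have $Q\succeq0$ and $R\succ0$, the pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. The risk measure $\rho$ is as in Definition~\ref{def:risk}, and $\rho(|W(0)|^2)<\infty$.
\end{ass}

We call the problem \emph{Gaussian} if, in addition, $W(0)$ is Gaussian and $a:=\rho(G^2)<\infty$ for $G\sim\mathcal N(0,1)$.

Performance is measured by the averaged risk
\[
\bar J(x_0,\mathbf U):=\liminf_{K\to\infty}\tfrac1K J_K(x_0,\mathbf U).
\]
Its infimum over all $x_0$ and all admissible controls is denoted by $\ell^*$, and its infimum over all $x_0$ and all affine controls by $\laff$.

Let $P$ be the stabilizing solution of the algebraic Riccati equation and $F=-(R+B^\top PB)^{-1}B^\top PA$. The risk-neutral regulator $u=Fx$ has averaged expected cost $\lE:=\tr(P\Sigma_W)$. We write $\lrn$ for its averaged risk, so that $\ell^*\le\laff\le\lrn$.

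The direct way to use \eqref{eq:ocp} on a plant is Algorithm~\ref{alg:mpc}, which is \cite[Algorithm~2]{Source}.

\begin{algorithm}
\caption{MPC restarted from the measured state}\label{alg:mpc}
\begin{algorithmic}
\For{$j=0,1,\dots$}
\State 1.) Take the observed value of $X(j)$ as $x_0$.
\State 2.) Compute a minimizer $\mathbf U$ of \eqref{eq:ocp}.
\State 3.) Use $U(0)$ as the input at time $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:norm} below, $J_N$ is convex, coercive and weakly lower semicontinuous in $\mathbf U\in L^2$, so minimizers exist. Their first entry is deterministic. It minimizes a finite, strictly convex function, and is therefore unique and continuous in $x_0$. We denote by $\lmpc$ the infimum over the initial state of the averaged risk of this closed loop.

\subsection{Risk measures and the associated norm}

The averaged value-at-risk at level $\alpha\in(0,1]$ is
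\begin{equation}\label{eq:avar}
\begin{split}
\AVaR_\alpha(Y)&=\min_{\theta\in\R}\big\{\theta+\alpha^{-1}\E[(Y-\theta)_+]\big\}\\
&=\max_{0\le\zeta\le1/\alpha,\ \E\zeta=1}\E[\zeta Y].
\end{split}
\end{equation}

\begin{defn}[Risk measures]\label{def:risk}
We consider risk measures on $L^1$ of the form
\[
\rho(Y)=\sup_{\mu\in\mathcal M}\int\AVaR_\alpha(Y)\,\mu(d\alpha),
\]
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$.
\end{defn}

This is the Kusuoka form of a law-invariant, lower semicontinuous coherent risk measure \cite{Kusuoka,Shapiro}. Such a $\rho$ is translative, subadditive, positively homogeneous and monotone in the stochastic order, and $\rho\ge\E$. For $\AVaR_\alpha$, the number $a$ is of order $\ln(e/\alpha)$, with $a\sim2\ln(1/\alpha)$ as $\alpha\to0$. For the Kullback--Leibler risk measure with level $c$ used in \cite{Source}, it is the root $a\ge1$ of $a-1-\ln a=2c$.

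For a random vector $Z\in L^2$ we put $\|Z\|_\rho:=\rho(|Z|^2)^{1/2}$.

\begin{lem}\label{lem:norm}
\begin{enumerate}[(i)]
\item $\|\cdot\|_\rho$ is weakly lower semicontinuous on $L^2$ and satisfies the triangle inequality, also for $L^2$-convergent series.
\item Conditional expectations do not increase $\|\cdot\|_\rho$.
\item If $Y$ is symmetric and independent of $Z$, then $\|Y\|_\rho\le\|Y+Z\|_\rho$.
\item If $\xi\sim\mathcal N(0,I_k)$, then $\|\xi\|_\rho\le\sqrt{2k}+\sqrt a$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\rho=\AVaR_\alpha$, the second formula in \eqref{eq:avar} shows that $\|\cdot\|_\rho$ is a continuous norm on $L^2$. The first formula and Jensen's inequality give (ii). A general $\|\cdot\|_\rho$ is a supremum of $L^2(\mu)$-means of these norms. It thus satisfies (ii) and the triangle inequality, and it is lower semicontinuous by Fatou's lemma. Together with convexity this gives (i).

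For (iii), write $2Y=(Z+Y)-(Z-Y)$ and note that the two terms have the same law.

For (iv), Markov's inequality gives $\Prob(|\xi|\le\sqrt{2k})\ge1/2$. By the Gaussian isoperimetric inequality \cite{Borell}, the $t$-neighborhood of a set of measure at least $1/2$ has measure at least $\Prob(G\le t)$. Hence $|\xi|$ is stochastically dominated by $\sqrt{2k}+|G|$.
\end{proof}

By (i), the series $\sum_j(A+BF)^jW(-j-1)$ converges geometrically in $\|\cdot\|_\rho$. Hence $\lrn$ is the stage risk of the stationary closed loop, for every $x_0$. For $\rho=\E$, Algorithm~\ref{alg:mpc} produces linear gains that tend to $F$. Thus $\lrn$ is also the limit, as $N\to\infty$, of the averaged risk incurred by risk-neutral MPC.

\subsection{Stationary processes}

\begin{defn}[Stationary pairs]
A stationary pair is an $\F_0$-measurable $(X,U)\in L^2$ with $X\circ\tau=AX+BU+W(0)$. We write $X(k)=X\circ\tau^k$, and similarly for $U$ and the output $Z$. The cost of the pair is $\|Z\|_\rho^2$.
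\end{defn}

The next lemma reduces lower bounds to stationary pairs. Its averaging argument is classical in convex stochastic control, cf.\ \cite{Arkin}.

\begin{lem}\label{lem:stat}
If $\bar J(x_0,\mathbf U)<\infty$, there is a stationary pair with cost at most $\bar J(x_0,\mathbf U)$. If the problem is Gaussian and $\mathbf U$ is affine, the pair can be chosen Gaussian.
\end{lem}

\begin{proof}
Let $K\to\infty$ along a subsequence realizing the limit inferior. Choose $L$ such that $A-LQ^{1/2}$ is Schur stable. System \eqref{eq:sys} is this stable system driven by $LQ^{1/2}X+BU+W$. Since $\rho\ge\E$ and $R\succ0$,
\[
\sum_{k\le K}\E|X(k)|^2+\sum_{k<K}\E|U(k)|^2=O(K).
\]
So the $\F_0$-measurable averages
\[
(\bar X_K,\bar U_K)=\frac1K\sum_{k<K}(X(k),U(k))\circ\tau^{-k}
\]
are bounded in $L^2$. By convexity and law invariance, their stage risk is at most $J_K/K$. Moreover,
\[
A\bar X_K+B\bar U_K+W(0)-\bar X_K\circ\tau=\frac{X(K)\circ\tau^{1-K}-x_0}{K},
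\]
which tends to zero in $L^2$. By Lemma~\ref{lem:norm}~(i), any weak limit point is the required pair. If $\mathbf U$ is affine, this limit lies in the closed linear span of the constants and the noise.
\end{proof}

\section{Performance of risk-neutral control}\label{sec:3}

Our main result locates the optimal averaged risk in terms of the Riccati value $\lE$.

\begin{thm}\label{thm:main}
Consider a Gaussian problem satisfying Assumption~\ref{ass:standing}, and let $c_n=\min\{16n^2,\,2011n\}$. Then
\[
\max\{1,a/c_n\}\,\lE\ \le\ \ell^*\ \le\ \lrn\ \le\ a\,\lE.
\]
In particular, $\lrn\le\min\{a,c_n\}\,\ell^*$.
\end{thm}

The proof has two parts. We first extract from the output of an arbitrary controller a Gaussian vector that the controller cannot influence. This bounds the covariance of that vector in terms of the risk. A trace inequality then turns the covariance bound into a bound on $\lE$.

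\subsection{A random vector that no controller can change}

If $P=0$, then $Q=0$ and $F=0$, and there is nothing to prove. Otherwise write $P=S^\top S$ with $S\in\R^{r\times n}$ of rank $r\le n$. With $v=(R+B^\top PB)^{1/2}(u-Fx)$, the Riccati equation reads
\begin{equation}\label{eq:riccati}
|S(Ax+Bu)|^2+|z|^2=|Sx|^2+|v|^2 .
\end{equation}
The map $(x,u)\mapsto(Sx,v)$ is onto. As in inner-outer factorization \cite{Zhou}, there is therefore an isometry such that
\begin{equation}\label{eq:iso}
\begin{pmatrix}S(Ax+Bu)\\ z\end{pmatrix}
=\begin{pmatrix}\cA&\cB\\ \cC&\cD\end{pmatrix}
\begin{pmatrix}Sx\\ v\end{pmatrix}.
\end{equation}
Since $\cA S=S(A+BF)$, the matrix $\cA$ is Schur stable. Also $\cA^\top\cA+\cC^\top\cC=I$. Multiplying \eqref{eq:iso} by the transpose of the isometry gives
\begin{equation}\label{eq:adj}
\begin{split}
Sx&=\cA^\top S(Ax+Bu)+\cC^\top z,\\
v&=\cB^\top S(Ax+Bu)+\cD^\top z.
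\end{split}
\end{equation}
We put $\Xi=S\Sigma_WS^\top$, so that $\tr\Xi=\lE$, and
\[
\Sigma=\sum_{k\ge0}(\cA^\top)^k\,\Xi\,\cA^k=\cA^\top\Sigma\cA+\Xi .
\]

\begin{lem}\label{lem:cov}
Suppose that a Gaussian problem has a stationary pair with cost $\ell$. Then, with $\gamma=4\ell/a$,
\begin{equation}\label{eq:cov}
\psi^\top\Sigma\psi\le\gamma\Big(\sum_{k\ge0}|\cC\cA^k\psi|\Big)^2\quad\text{for all }\psi\in\R^r .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:adj},
\[
\cC^\top Z(k)=SX(k)-\cA^\top SX(k+1)+\cA^\top SW(k).
\]
Hence $Y:=\sum_{k\ge0}(\cA^\top)^k\cC^\top Z(k)$ telescopes in $L^2$ to
\begin{equation}\label{eq:Y}
Y=SX(0)+\sum_{k\ge0}(\cA^\top)^{k+1}SW(k).
\end{equation}
It follows that $Y-\E_{-1}Y=\sum_{k\ge0}(\cA^\top)^kSW(k-1)$, which has law $\mathcal N(0,\Sigma)$. Lemma~\ref{lem:norm} now gives
\[
\sqrt{a\,\psi^\top\Sigma\psi}\le2\|\psi^\top Y\|_\rho\le2\sqrt\ell\,\sum_{k\ge0}|\cC\cA^k\psi|.
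\]
\end{proof}

\subsection{A trace inequality}

Let $\Lambda=(I-\cA\cA^\top)^{1/2}$. By telescoping, the Frobenius norms satisfy
\[
\sum_{k\ge0}\|\cC\cA^k\|_F^2=\sum_{k\ge0}\|\cA^k\Lambda\|_F^2=r.
\]
We use $\|\cC\cA^{i+j}\Lambda\|_F\le\|\cC\cA^i\|_F\|\cA^j\Lambda\|_F$ with $j=i$ and with $j=i+1$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:hankel}
\sum_{k\ge0}\|\cC\cA^k\Lambda\|_F\le2r ,
\end{equation}
a version of the impulse response bound of Boyd and Doyle \cite{Boyd}. This gives a bound quadratic in $r$. The point of the next lemma is the linear bound.

\begin{lem}\label{lem:trace}
Inequality \eqref{eq:cov} implies
\[
\tr\Xi\le\gamma\min\{4r^2,\,160\pi r\}.
\]
\end{lem}

\begin{proof}
We have $\tr\Xi=\tr(\Sigma-\cA^\top\Sigma\cA)=\tr(\Lambda\Sigma\Lambda)$. Applying \eqref{eq:cov} to the columns of $\Lambda$, and using Minkowski's inequality and \eqref{eq:hankel}, gives $\tr\Xi\le4r^2\gamma$.

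For the linear bound, define the symmetric matrix $T\succ0$ by
\[
|T\psi|^2=\sum_{k\ge0}(k+1)^2|\cC\cA^k\psi|^2 .
\]
It measures how long the response to $\psi$ lasts. Since $|\psi|^2=\sum_k|\cC\cA^k\psi|^2$ and $|T\cA\psi|^2=\sum_kk^2|\cC\cA^k\psi|^2$, we have $T\succeq I$ and
\begin{equation}\label{eq:T}
|T\cA\psi|\le|T\psi|\le|T\cA\psi|+|\psi| .
\end{equation}

\emph{Step 1: $\tr(\Lambda T\Lambda)\le2r$.} Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of right singular vectors of $T\cA$, and let $\|\cdot\|_*$ be the nuclear norm. By \eqref{eq:T},
\[
\tr T\le\sum_i|T\psi_i|\le\|T\cA\|_*+r .
\]
Furthermore,
\[
\|T\cA\|_*\le\|T^{1/2}\|_F\|T^{1/2}\cA\|_F\le\tfrac12\tr(T+\cA^\top T\cA).
\]
Hence $\tr(\Lambda T\Lambda)=\tr(T-\cA^\top T\cA)\le2r$.

\emph{Step 2: the solution $M$ of $TM+MT=\Sigma$ satisfies $\|M\|\le10\pi\gamma$.} Carlson's inequality \cite{Carlson} states that
\[
\Big(\sum_{k\ge1}b_k\Big)^4\le\pi^2\sum_{k\ge1}b_k^2\,\sum_{k\ge1}k^2b_k^2\qquad(b_k\ge0).
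\]
Thus \eqref{eq:cov} implies $\psi^\top\Sigma\psi\le\pi\gamma|\psi||T\psi|$. Let $\Pi_i$, $i\ge0$, be the spectral projection of $T$ for $[4^i,4^{i+1})$. Then $\|\Pi_i\Sigma\Pi_i\|\le4\pi\gamma\,4^i$. Since $\Sigma\succeq0$, we get $\|\Pi_i\Sigma\Pi_j\|\le4\pi\gamma\,2^{i+j}$. The formula $M=\int_0^\infty e^{-tT}\Sigma e^{-tT}dt$ now gives
\[
\|\Pi_iM\Pi_j\|\le4\pi\gamma\,\frac{2^{i+j}}{4^i+4^j}.
\]
These bounds are symmetric in $i$ and $j$, and their sum over $j$ is at most $4\pi\gamma(\frac12+2)=10\pi\gamma$. The Schur test proves the claim.

\emph{Step 3: for $t>0$ and $\Gamma=\Gamma_t:=(t^2I+T^2)^{-1}$,}
\begin{equation}\label{eq:step3}
t^2\|\Gamma^{1/2}\Sigma\Gamma\Lambda\|_F^2\le2\tr(\Xi\Gamma\Sigma\Gamma).
\end{equation}
Put $\Gamma'=\cA\Gamma\cA^\top$. Given $\psi$, let $y=\Gamma\psi$, so that $\psi=t^2y+T^2y$. Using $|Th|\ge|T\cA h|$, we find
\begin{align*}
\psi^\top\Gamma'\psi
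&=\sup_h\{2\psi^\top\cA h-t^2|h|^2-|Th|^2\}\\
&\le t^2\sup_h\{2y^\top\cA h-|h|^2\}\\
&\qquad+\sup_h\{2(Ty)^\top T\cA h-|T\cA h|^2\}\\
&\le t^2|\cA^\top y|^2+|Ty|^2=\psi^\top\Gamma\psi-t^2|\Lambda y|^2 .
\end{align*}
This shows
\begin{equation}\label{eq:gap}
\Gamma-\Gamma'\succeq t^2\Gamma\Lambda^2\Gamma\succeq0 .
\end{equation}
Since $\Sigma-\Xi=\cA^\top\Sigma\cA$, cyclicity of the trace gives
\begin{align*}
\tr(\Sigma\Gamma\Sigma\Gamma)-2\tr(\Xi\Gamma\Sigma\Gamma)
&\le\tr\big[((\Sigma-\Xi)\Gamma)^2\big]\\
&=\tr(\Sigma\Gamma'\Sigma\Gamma')\\
&\le\tr(\Sigma\Gamma\Sigma\Gamma').
\end{align*}
The first inequality uses $\tr(\Xi\Gamma\Xi\Gamma)\ge0$, and the last uses $0\preceq\Gamma'\preceq\Gamma$. Thus $\tr(\Sigma\Gamma\Sigma(\Gamma-\Gamma'))\le2\tr(\Xi\Gamma\Sigma\Gamma)$, and \eqref{eq:gap} yields \eqref{eq:step3}.

\emph{Step 4: integration over $t$.} For $\lambda,\mu>0$,
\[
\int_0^\infty\frac{t^2\,dt}{(t^2+\lambda^2)(t^2+\mu^2)}=\frac{\pi}{2(\lambda+\mu)} .
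\]
In an eigenbasis of $T$, this shows $\int_0^\infty t^2\Gamma_t\Sigma\Gamma_t\,dt=\frac\pi2M$. Similarly, $\int_0^\infty\Gamma_t\,dt=\frac\pi2T^{-1}$. By Steps 1--3 and $\Xi\succeq0$,
\begin{align*}
I_1&:=\int_0^\infty\|\Gamma_t^{1/2}T\Lambda\|_F^2\,dt=\tfrac\pi2\tr(\Lambda T\Lambda)\le\pi r,\\
I_2&:=\int_0^\infty t^4\|\Gamma_t^{1/2}\Sigma\Gamma_t\Lambda\|_F^2\,dt\\
&\ \le\pi\tr(\Xi M)\le10\pi^2\gamma\tr\Xi .
\end{align*}
Finally, the Cauchy--Schwarz inequality gives
\begin{align*}
\tr\Xi&=2\tr(\Lambda TM\Lambda)=\frac4\pi\int_0^\infty t^2\tr(\Lambda T\Gamma_t\Sigma\Gamma_t\Lambda)\,dt\\
&\le\frac4\pi\sqrt{I_1I_2}\le\sqrt{160\pi r\gamma\tr\Xi},
\end{align*}
which is the assertion.
\end{proof}

\subsection{The performance estimates}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
The stationary output of the regulator is centered Gaussian. So $|Z|^2=\sum_is_iG_i^2$ with standard normal $G_i$, weights $s_i\ge0$ and $\sum_is_i=\lE$. Subadditivity gives $\lrn\le a\lE$.

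Now let a stationary pair have cost $\ell$, and let $V$ be the corresponding variable $v$. Taking expectations in \eqref{eq:riccati} gives
\[
\ell\ge\E|Z|^2=\lE+\E|V|^2\ge\lE.
\]
Lemmas~\ref{lem:cov} and~\ref{lem:trace} give $a\lE\le\min\{16n^2,640\pi n\}\,\ell\le c_n\ell$. By Lemma~\ref{lem:stat}, both lower bounds hold for $\ell^*$.
\end{proof}

A weaker bound holds for every noise distribution, including two-point noise as in the linear-quadratic example of \cite{Source}.

\begin{prop}\label{prop:general}
Under Assumption~\ref{ass:standing},
\[
\lrn\le\big(1+(2n+1)^2\big)^2\,\ell^* .
\]
\end{prop}

\begin{proof}
Let $H_0=\cD$ and $H_k=\cC\cA^{k-1}\cB$ for $k\ge1$. The matrix in \eqref{eq:iso} is a contraction, so $\|\cD\|\le1$ and $\cB\cB^\top\preceq\Lambda^2$. Hence \eqref{eq:hankel} gives $\sum_k\|H_k\|\le2n+1$.

Consider a stationary pair. Identity \eqref{eq:Y} holds for any noise and shows $SX(0)=\E_0Y$. We apply this at time $1$ and use $AX(0)+BU(0)=\E_0X(1)$ in \eqref{eq:adj}. This gives
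\[
V(0)=\E_0\sum_{k\ge0}H_k^\top Z(k),
\]
and thus $\|V\|_\rho\le(2n+1)\|Z\|_\rho$. By \eqref{eq:iso}, the stationary output of the regulator is $Z(0)-\sum_{k\ge0}H_kV(-k)$. The triangle inequality and Lemma~\ref{lem:stat} finish the proof.
\end{proof}

\section{Worst-case examples}\label{sec:4}

All systems in this section have one input, Gaussian noise and a Schur stable matrix $A$. They satisfy Assumption~\ref{ass:standing}.

\subsection{Affine controllers}

We first show that the gap in Theorem~\ref{thm:main} cannot be closed by retuning the weights of the regulator, or by any other affine design. In the example, the input has to reproduce $m$ slowly varying harmonics. An affine controller must then use a Gaussian input whose variance is of order one. A nonlinear controller can flatten the peaks by adding harmonics that the plant does not see.

The flattening uses the Riesz product of Salem and Zygmund \cite{Salem}. A related effect underlies Kashin representations \cite{Lyubarskii}.

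\begin{thm}\label{thm:affine}
Let $\rho$ be as in Definition~\ref{def:risk} with $a<\infty$, and let $m\ge1$. Then there is a Gaussian problem with $n=4m$ such that
\[
\laff\ge a/4\qquad\text{and}\qquad\ell^*\le22+6a/m .
\]
\end{thm}

\begin{proof}
Let $\omega_j=\pi3^{j-m-1}$ and $\lambda_j=e^{\mathrm i\omega_j}$ for $j=1,\dots,m$. The sums $\sum_j\varepsilon_j\omega_j$ with $\varepsilon\in\{0,\pm1\}^m$ are distinct modulo $2\pi$. For $0<\delta\le1/2$ and $s=\sqrt{1-\delta^2}$, consider the states $\xi,y\in\mathbb C^m$ and the real input $u$ with
\begin{align*}
\xi_j^+&=\lambda_j(s\xi_j+\delta w_j),\qquad d=m^{-1/2}\textstyle\sum_j\re\xi_j,\\
y_j^+&=\lambda_j\big((1-\delta)y_j+\delta(u-d)\big),\\
g&=u^2+8a|y|^2 .
\end{align*}
The noise $w$ is standard normal in $\mathbb C^m\cong\R^{2m}$. In every stationary pair, $\xi$ and $d$ are standard normal as well.

\emph{Affine controllers.} By Lemma~\ref{lem:stat} it suffices to consider a Gaussian stationary pair, with cost $\ell$. Stationarity of $\E[y_j\bar\xi_j]$ gives
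\[
\E[(U-d)\bar\xi_j]=\Big(1+\frac{1-s}{s\delta}\Big)\E[y_j\bar\xi_j],
\]
and the factor in parentheses is at most $2$. Since $\E|\xi|^2=2m$,
\[
|\E[(U-d)d]|\le\sqrt{8\,\E|y|^2}\le\sqrt{\ell/a}.
\]
As $U$ is Gaussian, Lemma~\ref{lem:norm}~(iii) gives $\ell\ge a\operatorname{Var}U$, so $\E[Ud]\le\sqrt{\ell/a}$. Therefore $1=\E[d^2]\le2\sqrt{\ell/a}$, which means $\ell\ge a/4$.

\emph{A nonlinear feedback.} Let $u=\varphi(\xi)$, where $\varphi(0)=0$ and
\[
\varphi(\xi)=\frac{|\xi|}{\sqrt m}\,\im\prod_{j=1}^m\Big(1+\mathrm i\,\frac{\re\xi_j}{|\xi|}\Big).
\]
This function is positively homogeneous and smooth away from zero, hence Lipschitz. The closed loop is a cascade of two stable linear systems through this function. Its stage risks therefore converge to the stationary value from every initial state. The product has modulus at most $\sqrt e$, so Lemma~\ref{lem:norm}~(iv) gives
\begin{equation}\label{eq:flat}
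\rho(U^2)\le e\,\rho(|\xi|^2)/m\le e\,(8+2a/m).
\end{equation}

It remains to show that the stationary $y$ satisfies $\|y\|_\rho\to0$ as $\delta\to0$. With $h(\xi)=\varphi(\xi)-d$,
\begin{equation}\label{eq:yj}
y_j(0)=\delta\sum_{k\ge1}\lambda_j^k(1-\delta)^{k-1}h(\xi(-k)).
\end{equation}
Let $L=\operatorname{diag}(\lambda_j)$, and let $C$ denote constants that depend only on $m$. When the product is expanded, its first-order terms give exactly $d$. Since $|L^{-k}\xi|=|\xi|$, we obtain
\[
h(L^{-k}\xi)=\sum_\nu c_\nu(\xi)e^{-\mathrm ik\nu},\qquad|c_\nu(\xi)|\le|\xi| .
\]
Here $\nu$ runs over signed sums of at least three distinct frequencies, so no $\nu$ equals $\omega_j$ modulo $2\pi$. If $\xi(-k)$ is replaced by $L^{-k}\xi(0)$ in \eqref{eq:yj}, summing the geometric series thus bounds the result by $C\delta|\xi(0)|$.

The difference $\xi(-k)-L^{-k}\xi(0)$ has the law of $\sqrt{2(1-s^k)}\,\xi$, and $1-s^k\le k\delta^2$. As $h$ is Lipschitz, the $\rho$-norm of the replacement error is at most
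\[
C\delta^2\sum_{k\ge1}(1-\delta)^{k-1}\sqrt k\,\|\xi\|_\rho\le C\sqrt\delta\,\|\xi\|_\rho .
\]
Hence $\|y\|_\rho\to0$. Since $8e<22$ and $2e<6$, the claim follows from \eqref{eq:flat} for small $\delta$.
\end{proof}

\begin{cor}\label{cor:sharp}
Fix $n$ and a risk measure as in Definition~\ref{def:risk} with $a<\infty$. Over all Gaussian problems with $n$ states and $\ell^*>0$, the suprema of $\lrn/\ell^*$ and of $\laff/\ell^*$ both lie between
\[
\tfrac1{784}\min\{n,a\}\qquad\text{and}\qquad2011\min\{n,a\}.
\]
\end{cor}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. The lower bound is trivial for $n<4$. Otherwise, use Theorem~\ref{thm:affine} with $m=\lfloor n/4\rfloor\ge n/7$ and add decoupled stable states without cost. Then $\ell^*>0$ by Theorem~\ref{thm:main}, and $\laff/\ell^*\ge\min\{a,m\}/112$.
\end{proof}

\subsection{MPC restarted from the measured state}

Algorithm~\ref{alg:mpc} optimizes the exact risk over all nonlinear policies. Nevertheless, it may behave exactly like the risk-neutral regulator.

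\begin{prop}\label{prop:delay}
For every $m\ge1$ there is a system with $n=m+1$ and Gaussian noise such that, for every $\rho$ as in Definition~\ref{def:risk} with $a<\infty$ and every $N\ge n$,
\[
\lmpc\ge a/4\qquad\text{and}\qquad\ell^*\le4+2a/m .
\]
In particular, $\lmpc\ge\frac1{24}\min\{a,m\}\,\ell^*$.
\end{prop}

\begin{proof}
Take $d^+=w$ with standard normal $w$, the delay line
\begin{equation}\label{eq:delay}
y_1^+=d-u,\qquad y_{i+1}^+=y_i\quad(1\le i<m),
\end{equation}
and $g=u^2+|y|^2/m$. In \eqref{eq:ocp}, the first control $u$ contributes the constant $u^2$ to stage $0$ and the constant $(d-u)^2/m$ to each of the stages $1,\dots,m$. It enters nowhere else. By translativity, Algorithm~\ref{alg:mpc} applies $u=d/2$, whatever $\rho$ is. Hence $\lmpc\ge a/4$. By Lemma~\ref{lem:norm}~(iv), the control $u=0$ has averaged risk at most $4+2a/m$.
\end{proof}

The algorithm can also increase the risk it is meant to reduce. Once a rare disturbance has been observed, the cost of a large input is deterministic within \eqref{eq:ocp} and carries no risk premium. The algorithm accepts this cost in order to lower the premiums of many later stages. In closed loop, these inputs are themselves rare large costs.

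\begin{thm}\label{thm:worse}
For every $m\ge100$ there are a system with $n=2m+1$ and Gaussian noise, and a number $\alpha_0>0$, with the following property. For $\rho=\AVaR_\alpha$ with $\alpha\le\alpha_0$ and for every $N\ge m+1$,
\[
0<\lrn\le2\ell^*\qquad\text{and}\qquad
\lmpc\ge\frac1{200}\Big(\frac m{100}\Big)^{2/3}\lrn .
\]
\end{thm}

\begin{proof}
Put $s=(m/100)^{1/3}\ge1$, $\beta=10s/m$ and $\eta=\beta s$. Then
\[
m\beta^2=1/s,\qquad m\eta=10s^2,\qquad\eta\le0.1 .
\]
The state is $(d,y,\epsilon)\in\R\times\R^m\times\R^m$, with $y$ as in \eqref{eq:delay} and
\[
d^+=sw_0,\quad\epsilon^+=(w_1,\dots,w_m),\quad g=u^2+|\beta y+\epsilon|^2,
\]
where $w\sim\mathcal N(0,I_{m+1})$.

Define $q$ by $\Prob(G>q)=\alpha$. All $o(1)$ terms below refer to $\alpha\to0$ with $m$ fixed, and do not depend on $N$. We have $q^2\sim a$. By Lemma~\ref{lem:norm}~(iv), a standard normal vector $\xi$ of dimension at most $2m$ thus satisfies
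\begin{equation}\label{eq:chi}
\rho(|\xi|^2)\le(1+o(1))\,q^2 .
\end{equation}

\emph{Step 1: the regulator.} The risk-neutral input minimizes $u^2+m\beta^2(d-u)^2$, so $u=d/(1+s)$. The components of $(u,\beta y+\epsilon)$ are then independent centered Gaussian variables with variances at most $1+\eta^2$. Hence
\begin{equation}\label{eq:rn}
\lrn\le(1.01+o(1))\,q^2 .
\end{equation}
Under any control, $y(k)$ is independent of $\epsilon(k)$ for $k\ge1$. Lemma~\ref{lem:norm}~(iii) gives $\ell^*\ge a$, and the first assertion follows.

\emph{Step 2: problem \eqref{eq:ocp} has a minimizer in which each $U(j)$ lies between $0$ and $d(j)$.} We modify a minimizer successively for $j=0,\dots,N-1$. Write $g(k)$ for its random stage costs. Let $\hat U(j)$ be the projection of $U(j)$ onto the segment between $0$ and $d(j)$. Then $|\hat U(j)|\le|U(j)|$ and
\[
d(j)-\hat U(j)=\lambda\,(d(j)-U(j))
\]
with an $\F_j$-measurable $\lambda\in[0,1]$.

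Let $\sigma$ be the transformation of the noise that reverses the signs of $\epsilon_i(j+i)$ for $i=1,\dots,m$. These are exactly the terms to which $\beta(d(j)-U(j))$ is added in the cost. Keep the controls before time $j$, and for $k>j$ put
\[
\hat U(k)=\tfrac{1+\lambda}2\,U(k)+\tfrac{1-\lambda}2\,U(k)\circ\sigma .
\]
This control is admissible. For real $b$ and $c$ we have
\[
\lambda b+c=\tfrac{1+\lambda}2(b+c)-\tfrac{1-\lambda}2(b-c).
\]
We use this identity in the coordinate $i=k-j$, if $k-j\le m$, and convexity of the square in all coordinates. The new stage costs then satisfy
\[
\hat g(k)\le\tfrac{1+\lambda}2\,g(k)+\tfrac{1-\lambda}2\,g(k)\circ\sigma\qquad(k>j).
\]
Since $\sigma$ preserves $\Prob$ and $\lambda$, we obtain $\E[(\hat g(k)-\theta)_+]\le\E[(g(k)-\theta)_+]$ for all $\theta$. Also $\hat g(k)\le g(k)$ for $k\le j$. By \eqref{eq:avar} no stage risk increases, which proves the claim.

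The first control of a minimizer is unique. Hence the closed loop satisfies $|y_i(k)|\le|d(k-i)|$ for $k\ge m$.

\emph{Step 3: if $\alpha$ is small and the measured state satisfies}
\begin{equation}\label{eq:event}
0.9\,sq\le|d|\le sq,\qquad|y|\le s\sqrt{mq},
\end{equation}
\emph{then the applied input satisfies $|u|\ge0.1\,sq$.} Suppose not, so that $|d-u|\ge0.8\,sq$. Take a minimizer as in Step~2, with stage risks $\ell_k$. We compare it with the control given by $U'(0)=d$, by $U'(k)=0$ for $1\le k\le m$, and by $U'(k)=U(k)$ for $k>m$. Denote its stage risks by $\ell'_k$.

At stage $0$ we have $\ell'_0-\ell_0\le d^2\le s^2q^2$.

For $1\le k\le m$, the cost of the minimizer contains the term $(\beta(d-u)+\epsilon_k(k))^2$. This term is at least $(\beta|d-u|+q)^2$ with probability at least $\alpha$. Hence
\[
\ell_k\ge(1+1.6\eta)\,q^2 .
\]
Under $U'$, the vector $\beta y(k)+\epsilon(k)$ has a mean of size $O(\sqrt q)$ and independent Gaussian components with variances at most $1+\eta^2$. By \eqref{eq:chi} and the triangle inequality,
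\[
\ell'_k\le(1+\eta^2+o(1))\,q^2 .
\]

For $m<k\le2m$, if these stages exist, the two costs differ only in the coordinates $i$ with $j:=k-i\in\{1,\dots,m\}$. Since $|U(j)|\le|d(j)|$, the increase in such a coordinate is at most
\[
\beta^2d(j)^2+2\beta|d(j)\epsilon_i(k)|
\le(\eta+\eta^2)\Big(\frac{d(j)^2}{s^2}+\epsilon_i(k)^2\Big).
\]
Summing over these coordinates and using \eqref{eq:chi} gives
\[
\ell'_k-\ell_k\le(\eta+\eta^2+o(1))\,q^2 .
\]

The stages $k>2m$ are unchanged. Altogether,
\begin{align*}
\sum_k(\ell_k-\ell'_k)&\ge m\,(0.6\eta-2\eta^2-o(1))\,q^2-s^2q^2\\
&\ge(3-o(1))\,s^2q^2>0,
\end{align*}
which contradicts optimality.

\emph{Step 4: the closed loop.} For $k>m$, consider the event that $0.9\,sq\le|d(k)|\le sq$ and $|d(k-i)|\le s\sqrt q$ for $i=1,\dots,m$. Its probability is
\[
2\big(\Prob(G>0.9q)-\alpha\big)\,\Prob(|G|\le\sqrt q)^m,
\]
which exceeds $\alpha$ for small $\alpha$. By Step~2, the event implies \eqref{eq:event}. By Step~3, the stage risk at time $k$ is therefore at least $0.01\,s^2q^2$, for every initial state. Comparison with \eqref{eq:rn} proves the second assertion.
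\end{proof}

\begin{rem}
In Proposition~\ref{prop:delay} and Theorem~\ref{thm:worse}, the problems are convex, they are solved exactly, and the system does not depend on $N$. The loss is caused by the restart and does not vanish for long horizons. A near-optimality guarantee therefore requires a modification of Algorithm~\ref{alg:mpc}, such as the frozen parameter of \cite{Source}, even in the linear-quadratic Gaussian case.
\end{rem}

\section{Conclusion}\label{sec:5}

For unconstrained linear-quadratic Gaussian problems with a law-invariant coherent stage risk, the largest possible gain over risk-neutral control has order $\min\{n,\rho(G^2)\}$. The same order holds for the gain over the best affine controller. MPC restarted from the measured state can miss a gain of this order, and for the averaged value-at-risk at small levels it can be much worse than risk-neutral control.

We did not optimize the constants. For Algorithm~\ref{alg:mpc} we proved only lower bounds on the worst-case loss, and its exact order is not determined here. Further questions are the best exponent in Proposition~\ref{prop:general} and the effect of state and input constraints.

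\begin{thebibliography}{99}

\bibitem{Shapiro} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, 3rd edition, 2021.

\bibitem{Source} J.~Schießl, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Grüne. Towards turnpike-based performance analysis of risk-averse stochastic predictive control. arXiv:2504.00701, 2025.

\bibitem{Tsiamis} A.~Tsiamis, D.~S. Kalogerias, A.~Ribeiro, and G.~J. Pappas. Linear quadratic control with risk constraints. arXiv:2112.07564, 2021.

\bibitem{VanParys} B.~P.~G. Van Parys, D.~Kuhn, P.~J. Goulart, and M.~Morari. Distributionally robust control of constrained stochastic systems. \emph{IEEE Trans. Autom. Control}, 61(2), 2016.

\bibitem{Chapman} M.~P. Chapman and L.~Lessard. Toward a scalable upper bound for a CVaR-LQ problem. arXiv:2103.02136, 2021.

\bibitem{Sopasakis} P.~Sopasakis and E.~E. Vlahakis. Value function approximations for risk-averse linear-quadratic optimal control. arXiv:2611.36720, 2026.

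\bibitem{Constraints} J.~Schießl, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Grüne. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

\bibitem{Stoorvogel} A.~A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. \emph{IEEE Trans. Autom. Control}, 40(4), 1995.

\bibitem{Kusuoka} S.~Kusuoka. On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3:83--95, 2001.

\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30, 1975.

\bibitem{Arkin} V.~I. Arkin and I.~V. Evstigneev. \emph{Stochastic Models of Control and Economic Dynamics}. Academic Press, 1987.

\bibitem{Zhou} K.~Zhou, J.~C. Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{Boyd} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.}, 9(1), 1987.

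\bibitem{Carlson} F.~Carlson. Une in\'egalit\'e. \emph{Ark. Mat. Astr. Fys.}, 25B, 1934.

\bibitem{Salem} R.~Salem and A.~Zygmund. On a theorem of Banach. \emph{Proc. Natl. Acad. Sci. USA}, 33, 1947.

\bibitem{Lyubarskii} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inf. Theory}, 56(7), 2010.

\end{thebibliography}

\end{document}
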